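# A Short Proof of the Error Bound for Tensor PCA in High Dimensional CP Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Han and Zhang on tensor PCA in non-orthogonal CP models bounds the statistical error and the iteration count of their concurrent orthogonalization algorithm. We give a short proof. In each update, the unwanted components enter only through inner products between true basis vectors and estimated dual vectors. These inner products have the same noise level in every mode, so the whole analysis reduces to one scalar recursion. A standard deviation inequality for Gaussian matrices supplies all the tail bounds. We obtain a slightly stronger theorem, in which the computational error tends to zero and the failure probability does not grow with the number of iterations.

## 1 Introduction

Matrix and tensor valued observations are common in imaging, genomics and economics. Factor models with a CANDECOMP/PARAFAC (CP) structure describe such data with few parameters and without orthogonality constraints. Han and Zhang (2023), cited below as HZ, study the model

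$$
\mathcal X_i=\sum_{j=1}^r w_jf_{ij}\,a_{j1}\otimes\cdots\otimes a_{jK}+\sigma\mathcal E_i,\qquad 1\le i\le n. \tag{1}
$$

Here $K\ge2$, the $a_{jk}\in\mathbb R^{d_k}$ are unit vectors, $d_1\le\cdots\le d_K$, $w_1\ge\cdots\ge w_r>0$ and $\sigma>0$. The $f_{ij}$ and the entries of the $\mathcal E_i$ are independent $N(0,1)$ variables.

HZ estimate the $a_{jk}$ by composite PCA (CPCA), followed by iterative concurrent orthogonalization (ICO). Their main result, Theorem 3 of their paper, says that ICO reaches the ideal statistical rate after very few iterations. This paper gives a simpler proof of it, including the assertion about the CPCA start.

### 1.1 Our contributions

The original proof follows the estimation errors, which level off at different heights in different modes. It compares three triply indexed arrays of bounds and then uses an induction over the modes that have already levelled off.

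We follow the *leakage*, that is, the inner products between a true basis vector and the estimated dual vectors of the other components. Leakage involves only an $r$-dimensional subspace of each mode. It therefore has one noise level for all modes, and that level is too low to affect later updates. What remains is a scalar recursion whose step does not involve $\sigma$.

The other parts also become shorter. Three inequalities on one event control all updates at once, and CPCA is handled by a residual computation.

### 1.2 Related work

The closest work is HZ, and we know of no other proof of their theorem. We keep three of their ideas: writing the projected covariance as a spike plus a perturbation, localizing the dual vectors before applying the Sudakov–Fernique inequality, and spending one extra iteration to benefit from the localization.

Related iterations for CP factor models are analyzed by Han, Yang, Zhang and Chen (2024), Chen, Han and Yu (2024) and Chang et al. (2026). Singh and Solomonik (2022) and Hu et al. (2025) study the local convergence of alternating methods for exact CP tensors. These results concern other models or algorithms.

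It is well known that a sample eigenvector can be more accurate in a fixed direction than in norm; see Koltchinskii and Lounici (2016). Our leakage bound is an instance of this. The residual argument for eigenvectors goes back to Davis and Kahan (1970). Deriving covariance bounds from the matrix deviation inequality follows Vershynin (2018, Chapter 9).

### 1.3 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_j$ for coordinate vectors and $\operatorname{col}$ for a column space. Tensors are identified with vectors in $\mathbb R^d$, $d=\prod_kd_k$, and $\operatorname{mat}_k$ is the mode-$k$ unfolding. The error of a unit vector $u$ as an estimate of a unit vector $v$ is

$$
\sin(u,v)=\|uu^\top-vv^\top\|=\max\{|z^\top v|:\ z\perp u,\ \|z\|\le1\}.
$$

Put $\lambda_j=w_j^2$, $\Lambda=\operatorname{diag}(\lambda_j)$ and $\kappa=\lambda_1/\lambda_r$. Let $\lambda_{j,\pm}$ be the distance from $\lambda_j$ to $\{0\}\cup\{\lambda_h:h\ne j\}$. Let $a_j=\otimes_ka_{jk}$, $A=(a_1,\dots,a_r)$, $A_k=(a_{1k},\dots,a_{rk})$, and

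$$
\delta=\|A^\top A-I\|,\qquad \delta_{\max}=\max_k\|A_k^\top A_k-I\|,\qquad s=\sqrt{1-\delta_{\max}}.
$$

The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. This constant depends neither on $K$ nor on the constant $C_0$ below. The Gaussian width of a set is $W(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}z^\top v$, where $z\sim N(0,I)$.

Besides Weyl's eigenvalue inequality, we use two standard results.

**Matrix deviation inequality** (Liaw et al., 2017, Theorem 1.4 of the arXiv version). Let $G$ have $N$ rows and independent $N(0,1)$ entries, let $\mathcal T$ be a bounded set, and let $t\ge1$. With probability at least $1-e^{-t}$,

$$
\sup_{v\in\mathcal T}\Big|\|Gv\|-\sqrt N\|v\|\Big|\lesssim W(\mathcal T)+\sqrt t\,\sup_{v\in\mathcal T}\|v\|. \tag{2}
$$

**Sudakov–Fernique inequality** (Vershynin, 2018, Theorem 7.2.11). If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X_u\le\mathbb E\sup Y_u$.

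## 2 Estimation procedures

We recall the two algorithms of HZ and state one deterministic bound for each. The proofs are in Section 5.

### 2.1 Composite PCA

The unfolded covariance tensor $\widehat\Sigma=n^{-1}\sum_i\operatorname{vec}(\mathcal X_i)\operatorname{vec}(\mathcal X_i)^\top$ has mean $\Sigma=A\Lambda A^\top+\sigma^2I$.

**Algorithm 1 (CPCA).** For $j\le r$, let $\widehat u_j$ be a unit eigenvector for the $j$-th largest eigenvalue of $\widehat\Sigma$. Return the top left singular vector $\widehat a^{\rm cpca}_{jk}$ of $\operatorname{mat}_k(\widehat u_j)$.

**Proposition 1.** *Let $\zeta=\lambda_1\delta+\|\widehat\Sigma-\Sigma\|$. If $\lambda_{j,\pm}>0$ and $\zeta\le\lambda_{j,\pm}/4$, then $\sin(\widehat a^{\rm cpca}_{jk},a_{jk})\le2\zeta/\lambda_{j,\pm}$ for all $k$.*

### 2.2 Iterative concurrent orthogonalization

The *dual vectors* $g_{1k},\dots,g_{rk}$ are the normalized columns of $A_k(A_k^\top A_k)^{-1}$. An estimate $\widehat A_k$ has dual vectors $\widehat g_{jk}$, defined in the same way. Thus $\widehat g_{jk}\perp\widehat a_{hk}$ for $h\ne j$.

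**Algorithm 2 (ICO).** Start from unit vectors $\widehat a^{(0)}_{jk}$. One iteration updates the modes $k=1,\dots,K$ in turn, always using the latest estimates of the other modes. To update mode $k$, do the following for each $j$.

1. Form the $n\times d_k$ matrix $Y$ with rows $\mathcal X_i\times_{\ell\ne k}\widehat g_{j\ell}^\top$.
2. Replace $\widehat a_{jk}$ by a top unit eigenvector of $Y^\top Y/n$.

We write $\widehat a^{(m)}_{jk}$ for the estimate after $m$ iterations. HZ use unnormalized dual vectors, but their lengths and signs do not affect the output.

**Proposition 2.** *Suppose that $\sin(\widehat a_{jk},a_{jk})\le e<s/(\sqrt r+1)$ for all $j$. Then $\widehat A_k$ has rank $r$, and the following hold.*

*(i) $|a_{jk}^\top\widehat g_{jk}|\ge s-(\sqrt r+1)e$, and $|a_{hk}^\top\widehat g_{jk}|\le\sin(\widehat a_{hk},a_{hk})$ for $h\ne j$.*

*(ii) With a suitable sign, $\widehat g_{jk}$ is within $6\sqrt r\,e/s$ of $g_{jk}$. Every unit vector in $\operatorname{col}\widehat A_k$ is within the same distance of $\operatorname{col}A_k$.*

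## 3 Theoretical properties

### 3.1 Spiked covariance tensor models

We begin with the initialization. The quantity $R^{(0)}$ of HZ can be written as $R^{(0)}=\lambda_1^{-1}\sqrt{(\lambda_1+\sigma^2)\operatorname{tr}(\Sigma)/n}$. For $0\le t\le d$ and a sufficiently large absolute constant $C_1$, put

$$
\bar\psi_j=(1+2\lambda_1/\lambda_{j,\pm})\delta+C_1(\lambda_1/\lambda_{j,\pm})\big(R^{(0)}+\sqrt{t/n}\big).
$$

**Theorem 1.** *With probability at least $1-e^{-t}$, we have $\sin(\widehat a^{\rm cpca}_{jk},a_{jk})\le\bar\psi_j$ for all $k$ and all $j$ with $\bar\psi_j\le1/2$.*

We turn to ICO. Let $C_0$ be a sufficiently large absolute constant and let $\psi_0>0$. Define

$$
\begin{gathered}
\alpha=s-\frac{(\sqrt r+1)\psi_0}{\sqrt{1-1/(4r)}},\qquad L=C_0\alpha^{2-2K},\qquad \epsilon_0=Lr/n,\\
\rho=L\kappa\psi_0^{2K-3},\qquad \rho_1=L\sqrt{\kappa r/n}\,\psi_0^{K-2},\\
q_j=\frac{\sigma}{w_j}+\frac{\sigma^2}{w_j^2},\qquad \eta_*=\sum_{\ell}\sqrt{d_\ell/n},\qquad \psi_*=Lq_r\eta_*.
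\end{gathered}
$$

Fix any number

$$
\phi_0\ge\sqrt r\,\psi_*/(10s), \tag{3}
$$

and define the statistical errors by

$$
\epsilon_{jk}=Lq_j\eta_k,\qquad \eta_k=\sqrt{d_k/n}+(\phi_0\wedge1)\sum_{\ell\ne k}\sqrt{d_\ell/n}.
$$

They are nondecreasing in $j$ and $k$, and are at most $\psi_*$. In the notation of HZ, $L=C_{0,\alpha}$, $q_j\eta_k=R^{\rm(ideal)}_{jk,\phi_0}$ and $q_r\eta_*=R^{\rm(ideal)}_{rK,1}$. Their hypothesis is

$$
\alpha>0,\qquad \rho_1\le\rho<1,\qquad \psi_*\le\psi_0<1. \tag{4}
$$

It implies $\delta_{\max}<1$, $r\le d_1$, $\psi_0<1/2$ and $\epsilon_0=\rho_1^2\psi_0/\rho\le\rho\psi_0$.

The computational error is described by the sequence $\psi_{m+1}=H(\psi_m)$, where

$$
H(t)=L\kappa\,t^{2K-2}\vee L\sqrt{\kappa r/n}\;t^{K-1}
=\rho\psi_0(t/\psi_0)^{2K-2}\vee\rho_1\psi_0(t/\psi_0)^{K-1}. \tag{5}
$$

On $[0,\psi_0]$ the function $H$ is increasing and $H(t)\le\rho t$. Let $\Omega_0$ be the event $\{\max_{j,k}\sin(\widehat a^{(0)}_{jk},a_{jk})\le\psi_0\}$. The initial estimates may depend on the data.

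**Theorem 2.** *Assume (4). There is an event $\Omega_1$ with $\mathbb P(\Omega_1)\ge1-rKe^{-2(d_1\wedge\sqrt n)}$ such that, on $\Omega_0\cap\Omega_1$, ICO is well defined and*

$$
\sin(\widehat a^{(m+2)}_{jk},a_{jk})\le\epsilon_{jk}\vee\psi_m\qquad\text{for all } j,k \text{ and all } m\ge0.
$$

The theorem of HZ follows by iterating $H$. As in their proof, set $\epsilon_{r3}=\psi_0$ when $K=2$. Define

$$
m_\epsilon=\begin{cases}
\big\lceil\log_2\{\log(\epsilon/\psi_0)/\log\rho\}\big\rceil, & (\epsilon_{r2}\vee\epsilon_0)\wedge\epsilon_{r3}\le\epsilon\le\psi_0,\\[2pt]
\big\lceil\log(\epsilon/\psi_0)/\log\rho\big\rceil, & \epsilon_{r2}\le\epsilon<\epsilon_0\wedge\epsilon_{r3}.
\end{cases}
$$

Since $m_\epsilon$ counts iterations, negative values, including $-\infty$, are read as zero.

**Theorem 3** (HZ, Theorem 3). *Assume (4), and let either*

*(a) $\epsilon_{r2}\le\epsilon\le\psi_0$ and $m\ge m_\epsilon+3$, or*

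*(b) $\epsilon=\epsilon_*\vee\sqrt{\epsilon_*\epsilon_0}$ with $\epsilon_*=L\kappa\prod_{k=2}^K\epsilon_{rk}^2$, and $m\ge m_{\epsilon_{r2}}+4$.*

*Then, with probability at least $\mathbb P(\Omega_0)-rKe^{-2(d_1\wedge\sqrt n)}$,*

$$
\sin(\widehat a^{(m)}_{jk},a_{jk})\le\epsilon_{jk}\vee\epsilon\qquad\text{for all }j,k. \tag{6}
$$

*Whenever (6) holds, $\min_\Pi\|\widehat A_k^{(m)}\Pi-A_k\|_{\rm F}\le\sqrt{4r/3}\,(\epsilon_{rk}\vee\epsilon)$ for all $k$, where $\Pi$ ranges over diagonal sign matrices. If ICO is started from CPCA and $\psi_0=\max_j\bar\psi_j$, then $\mathbb P(\Omega_0)\ge1-e^{-t}$.*

### 3.2 Comparison with existing theoretical results

The failure probability in HZ has an additional factor $m$. Theorem 2 also shows that the term $\epsilon_*\vee\sqrt{\epsilon_*\epsilon_0}$ disappears under further iteration. Two details of the comparison need comment.

**Remark 1 (The constant $\phi_0$).** HZ give two formulas for $\phi_0$ and treat them as equal. Step 2 of their proof uses

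$$
\phi_0=\alpha^{-1}\psi_*\sqrt{2r/(1-1/(4r))},
$$

which always satisfies (3). The display before their theorem omits $\alpha^{-1}$. We regard this as a misprint; the corresponding constant in their Theorem 6 has the factor. The displayed value also satisfies (3) when $\delta_{\max}\le0.995$. Any other fixed bound below one is covered by enlarging the number 10 in (3) and the absolute constants. We do not prove the result for the displayed value uniformly as $\delta_{\max}\to1$, and the argument of HZ does not give that either.

**Remark 2 (Sample correlation of the factors).** Let $\tau=d_1\wedge\sqrt n$. The estimate of $\Delta^{(5)}_{jk}$ in Step 1 of HZ treats the sample correlations of the factors as $O(\sqrt{r/n})$ outside an event of probability $e^{-2\tau}$. This fails for fixed $r\ge2$ and $\tau\to\infty$, because $n^{-1/2}\sum_if_{i1}f_{i2}$ is asymptotically standard normal. We use the valid order $\sqrt{(r\vee\tau)/n}$. Its square is at most $\sqrt{r/n}$, so two consecutive updates recover the rate stated by HZ; see Lemma 1(iii).

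## 4 Final remark

The statistical and computational errors of ICO separate because the large, high dimensional part of an estimation error is nearly orthogonal to the dual vectors. We have used this only for model (1). The companion results of HZ on denoising a general tensor are not treated here.

## 5 Deterministic analysis: matrix and tensor perturbation bounds

**Proof of Proposition 1.** The hypothesis gives $\delta\le1/4$. Put $S=\widehat\Sigma-\sigma^2I$. The nonzero eigenvalues of $A\Lambda A^\top$ are those of $\Lambda^{1/2}A^\top A\Lambda^{1/2}$, a matrix within $\lambda_1\delta$ of $\Lambda$. By Weyl's inequality, the ordered eigenvalues of $S$ are within $\zeta$ of $\lambda_1,\dots,\lambda_r,0,\dots,0$. All but the $j$-th are therefore at least $\frac34\lambda_{j,\pm}$ away from $\lambda_j$. Moreover,

$$
\|(S-\lambda_jI)a_j\|\le\|A\Lambda(A^\top A-I)\mathbf e_j\|+\|\widehat\Sigma-\Sigma\|\le\sqrt{1+\delta}\,\zeta\le\tfrac98\zeta.
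$$

Expanding $a_j$ in eigenvectors of $S$ gives $x:=\sin(\widehat u_j,a_j)\le\frac32\zeta/\lambda_{j,\pm}\le\frac38$.

Write $M=\operatorname{mat}_k(\widehat u_j)=c\,a_{jk}b^\top+N$, where $b=\otimes_{\ell\ne k}a_{j\ell}$, $c=a_{jk}^\top Mb$ and $\|N\|_{\rm F}=x$. Then $\|M\|\ge|c|=\sqrt{1-x^2}\ge3/4$. Since $\widehat a^{\rm cpca}_{jk}=Mv/\|M\|$ for a unit vector $v$, its component orthogonal to $a_{jk}$ has norm at most $4x/3\le2\zeta/\lambda_{j,\pm}$. ∎

**Proof of Proposition 2.** In this proof we drop the index $k$. Rescale the estimates to $\widetilde a_j=(\widehat a_j^\top a_j)\widehat a_j$, which changes the dual vectors only by signs. Then $\|\widetilde a_j-a_j\|\le e$ and $\|\widetilde A-A\|\le\sqrt r\,e$, so $\sigma_{\min}(\widetilde A)\ge s-\sqrt r\,e>0$. Let $b_j$ and $\widetilde b_j$ be the unnormalized dual vectors of $A$ and $\widetilde A$, and take $\widehat g_j=\widetilde b_j/\|\widetilde b_j\|$.

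We have $\widetilde a_j^\top\widehat g_j=1/\|\widetilde b_j\|\ge\sigma_{\min}(\widetilde A)$, which gives the first part of (i). The second part holds because $\widehat g_j\perp\widehat a_h$.

For (ii), put $v=\sqrt r\,e/s$. We may assume $v\le1/3$. A unit vector $\widetilde Ax$ then has $\|x\|\le2/s$, so it is within $2v$ of $Ax$. This proves the second claim. It also shows that the component of $\widetilde b_j-b_j$ orthogonal to $\operatorname{col}A$ has norm at most $2v\|\widetilde b_j\|$. The component in $\operatorname{col}A$ has norm at most $v\|\widetilde b_j\|$, because $A^\top(\widetilde b_j-b_j)=(A-\widetilde A)^\top\widetilde b_j$. Hence $\|\widehat g_j-g_j\|\le2\|\widetilde b_j-b_j\|/\|\widetilde b_j\|\le6v$. ∎

## 6 Analysis of CPCA and ICO with noise

### 6.1 Proofs of main theorems

**Proof of Theorem 1.** Put $R=R^{(0)}+\sqrt{t/n}$. We may assume that some $\bar\psi_j\le1/2$, so that $\delta,R\le1$. Let $v=\lambda_1+\sigma^2$ and $D=(\sqrt{\operatorname{tr}\Sigma}+\sqrt{tv})/\sqrt n$.

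The image of the unit sphere under $\Sigma^{1/2}$ has width at most $\sqrt{\operatorname{tr}\Sigma}$ and squared radius at most $2v\wedge\operatorname{tr}\Sigma$. Applying (2) to it, with $t\vee1$ in place of $t$, gives $\|\widehat\Sigma-\Sigma\|\lesssim\sqrt vD+D^2$ with probability at least $1-e^{-t}$.

As $t\le d$, we have $\sigma^2\sqrt{t/n}\le\lambda_1R^{(0)}$. Hence $\sqrt vD\le2\lambda_1R$ and $D^2\le4\lambda_1R$. Thus $2\zeta/\lambda_{j,\pm}\le\bar\psi_j$, and Proposition 1 applies. ∎

**Proof of Theorem 2.** Put

$$
\tau=d_1\wedge\sqrt n,\qquad \gamma=\tfrac12\sqrt{(r\vee\tau)/n},\qquad \beta=\psi_0^{K-2},\qquad p_0=\sqrt\kappa\,\psi_0^{K-1}.
$$

Since $r\le d_1$ and $Lr/n\le1$,

$$
\gamma\le\eta_1,\qquad 4\gamma^2\le(r/n)\vee n^{-1/2}\le\sqrt{r/n}\le\alpha/\sqrt{C_0}. \tag{7}
$$

The effect of one update will be described by

$$
\Gamma(p)=Lp^2\vee\gamma\sqrt L\,p.
$$

Its elementary properties are listed in Lemma 1 of Section 6.2.

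Let $F=(f_{ij})$, and let $G$ be the $n\times d$ matrix with rows $\operatorname{vec}(\mathcal E_i)$. We use three kinds of sets of tensors $u_1\otimes\cdots\otimes u_K$ with unit factors, and give each set a *level*.

- $\mathcal T_*$ contains all such tensors. Its level is $\eta_*$.
- $\mathcal T_{jk}$ contains those with $\|u_\ell-g_{j\ell}\|\le60\phi_0$ for all $\ell\ne k$. Its level is $\eta_k$.
- $\mathcal T'_{jk}$ contains those for which, in addition, $u_k$ is within $60\phi_0$ of $\operatorname{col}A_k$. Its level is $\eta_1$.

Lemma 2 provides an event $\Omega_1$ of the required probability on which, for every $v$ in any of these sets, with $\eta$ the level of that set,

$$
\|F^\top F/n-I\|\lesssim\gamma,\qquad \|F^\top Gv\|/n\lesssim\eta,\qquad \big|\|Gv\|^2/n-1\big|\lesssim\eta+\eta^2. \tag{8}
$$

The rest of the proof is deterministic and takes place on $\Omega_0\cap\Omega_1$.

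**Step 1 (A single update).** Consider an update with output $\widehat a$, an estimate of $a=a_{jk}$. Put $c_h=\prod_{\ell\ne k}a_{h\ell}^\top\widehat g_{j\ell}$, and suppose that for some $0\le p\le p_0$,

$$
|c_j|\ge\alpha^{K-1}/2,\qquad w_h|c_h|\le w_rp\quad(h\ne j). \tag{9}
$$

Let $v(u)$ be the tensor with factor $u$ in mode $k$ and factors $\widehat g_{j\ell}$ in the other modes. Let $U\ni\widehat a$ be a subspace such that the $v(u)$, for unit $u\in U$, lie in a set of level $\eta$. We claim that

$$
|z^\top a|\le M:=Lq_j\eta\vee\Gamma(pw_r/w_j)\qquad\text{for all unit } z\in U \text{ with } z\perp\widehat a. \tag{10}
$$

We have $Yu=FBu+\sigma Gv(u)$, where

$$
B=\operatorname{diag}(w_hc_h)A_k^\top=\omega\,\mathbf e_ja^\top+B',\qquad \omega=w_jc_j.
$$

The $j$-th row of $B'$ vanishes, so $\mathbf e_j^\top(F^\top F/n)B'=\mathbf e_j^\top(F^\top F/n-I)B'$. By (9) and $\|A_k\|\le\sqrt2$,

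$$
\chi:=\|B'\|/|\omega|\lesssim\alpha^{1-K}pw_r/w_j\le1,
$$

where the last step uses $Lp_0^2=\rho\psi_0\le1$. Write

$$
Y^\top Y/n=\theta\,aa^\top+\sigma^2I+\Delta,\qquad \theta=\omega^2\|F\mathbf e_j\|^2/n.
$$

By (7) and (8), $\theta\ge\omega^2/2$. Expanding $\|Yu\|^2$ and using (8), we get for unit $u\in U$

$$
\frac{|u^\top\Delta u|}{\theta}\lesssim\gamma\chi+\chi^2+\frac{\sigma\eta}{|\omega|}+\frac{\sigma^2(\eta+\eta^2)}{\omega^2}\lesssim\frac{M}{\sqrt{C_0}}.
$$

The term with $\eta^2$ was absorbed because $\sigma\eta/|\omega|\le2\psi_*/C_0\le1$. For large $C_0$, the compression of $\Delta$ to $U$ thus has norm at most $\theta M/4$.

The choice $U=\mathbb R^{d_k}$, $\eta=\eta_*$ is always allowed, and it has $M\le1$ by Lemma 1(iv). So $\|\Delta\|\le\theta/4$, and $\|Y\widehat a\|\ge\|Ya\|$ gives $(a^\top\widehat a)^2\ge1/2$. For $z\perp\widehat a$, the eigenvector equation gives $\theta(z^\top a)(a^\top\widehat a)=-z^\top\Delta\widehat a$. This proves (10).

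**Step 2 (The iterates stay close).** Number the mode updates consecutively, so that update $\nu=(m-1)K+k$ produces $\widehat A_k^{(m)}$. Put

$$
e_{j\nu}=\sin(\widehat a^{(m)}_{jk},a_{jk}),\qquad x_\nu=\max_j\,(w_j/w_r)e_{j\nu}.
$$

Note that $w_jq_j\le w_rq_r$, and that $\Gamma(cp)\le c\Gamma(p)$ for $0\le c\le1$. So if (9) holds for all $j$, then (10) with $U=\mathbb R^{d_k}$ gives $x_\nu\le\psi_*\vee\Gamma(p)$. We show by induction that

$$
x_\nu\le\psi_*\vee\psi_1\le\psi_0\qquad(\nu\ge2). \tag{11}
$$

By Proposition 2(i), an input with errors at most $\psi_0$ contributes a factor at least $\alpha$ to $|c_j|$. For $\nu=1$, condition (9) therefore holds with $p=p_0$. Hence $x_1\le\psi_*\vee\Gamma(p_0)\le\psi_0\vee n^{-1/2}$ by Lemma 1(iv). By (7), $(\sqrt r+1)/\sqrt n\le\alpha/2$, so this one estimate contributes a factor at least $\alpha/2$. The first half of (9) thus holds throughout the induction.

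For $2\le\nu\le K$, the second half holds with $p=\beta x_1$. Lemma 1(ii) gives $p\le p_0$, and Lemma 1(ii) and (iii) give

$$
x_\nu\le\psi_*\vee\Gamma(\beta\psi_*)\vee\Gamma(\beta\Gamma(p_0))\le\psi_*\vee H(\psi_0).
$$

For $\nu>K$, it holds with $p=\beta x_{\nu-1}$, and Lemma 1(ii) gives $x_\nu\le\psi_*\vee x_{\nu-1}$. This proves (11). In particular, all iterates have rank $r$.

**Step 3 (The scalar recursion).** Define the leakage of update $\nu$, of mode $k$, by

$$
\xi_\nu=\max_{h\ne j}\,(w_j/w_r)\,|a_{jk}^\top\widehat g_{hk}|\le x_\nu,
$$

with $\xi_\nu=0$ if $r=1$. Let $y_\nu\le x_\nu$ be the least $y\ge0$ such that

$$
\xi_\nu\le\epsilon_{r1}\vee y\qquad\text{and}\qquad e_{j\nu}\le\epsilon_{jk}\vee y\ \text{ for all } j.
$$

For $\nu>K$, put $\pi_\nu=y_{\nu-1}\cdots y_{\nu-K+1}$. We claim that

$$
y_\nu\le\psi_*\vee\Gamma(\pi_\nu),\qquad\text{and}\qquad y_\nu\le\Gamma(\pi_\nu)\ \text{ if }\ y_{\nu-K+1},\dots,y_\nu\le\psi_*. \tag{12}
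$$

Condition (9) holds with $p=\xi_{\nu-1}\cdots\xi_{\nu-K+1}$. If every factor exceeds $\epsilon_{r1}$, then $p\le\pi_\nu$. Otherwise $p\le\beta\epsilon_{r1}$, and then $\Gamma(pw_r/w_j)\le\epsilon_{j1}$, because

$$
L(pw_r/w_j)^2\le\rho\,\epsilon_{r1}\lambda_r/\lambda_j\le\epsilon_{j1},\qquad
\gamma\sqrt L\,pw_r\le L\sigma\eta_1\le w_j\epsilon_{j1}.
$$

The first chain uses $L\beta^2\psi_0\le\rho$ and $\lambda_rq_r\le\lambda_jq_j$. For the second, use $\gamma\le\eta_1$ and $p\le1$ if $w_r\le\sigma$. If $w_r>\sigma$, use $w_r\epsilon_{r1}\le2L\sigma\eta_1$ and Lemma 1(i).

Every level is at least $\eta_1$, so in both cases (10) becomes

$$
|z^\top a_{jk}|\le Lq_j\eta\vee(w_r/w_j)\Gamma(\pi_\nu). \tag{13}
$$

Taking $U=\mathbb R^{d_k}$ and the set $\mathcal T_*$ gives $x_\nu\le\psi_*\vee\Gamma(\pi_\nu)$, and hence the first part of (12).

Under the condition of the second part, the inputs and the output of update $\nu$ have errors at most $\psi_*$. The distances in Proposition 2(ii) are then at most $60\phi_0$, by (3). We may therefore apply (13) in two ways.

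- With $U=\mathbb R^{d_k}$ and $\mathcal T_{jk}$, it gives $e_{j\nu}\le\epsilon_{jk}\vee\Gamma(\pi_\nu)$.
- With $U=\operatorname{col}\widehat A_k$, $\mathcal T'_{jk}$ and $z=\widehat g_{hk}$ for $h\ne j$, it gives $\xi_\nu\le\epsilon_{r1}\vee\Gamma(\pi_\nu)$.

This proves (12).

**Step 4 (Solving the recursion).** For $m\ge1$, let $t_m=\sup\{y_\nu:\nu\ge(m-1)K+2\}$. By (11), $t_m\le t_1\le\psi_*\vee\psi_1\le\psi_0$. If $\nu\ge mK+2$, then $\pi_{\nu-1}\le t_m^{K-1}$ and $\pi_\nu\le\beta y_{\nu-1}$. Applying (12) at $\nu-1$ and at $\nu$, and then Lemma 1(ii) and (iii), we obtain

$$
t_{m+1}\le\psi_*\vee H(t_m),\qquad\text{and}\qquad t_{m+1}\le H(t_m)\ \text{ if } t_m\le\psi_*.
$$

The first inequality gives $t_m\le\psi_*\vee\psi_m$ for all $m\ge1$.

We deduce by induction that $t_{m+1}\le\psi_m$, which is true for $m=0$. If $\psi_m\ge\psi_*$, then $t_{m+1}\le t_m\le\psi_m$. Otherwise $t_m\le\psi_*$, and $t_{m+1}\le H(t_m)\le H(\psi_{m-1})=\psi_m$. Every update in iteration $m+2$ has $y_\nu\le t_{m+1}$, so the theorem follows. ∎

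**Proof of Theorem 3.** For (6) it suffices, by Theorem 2, to show that $\psi_{m-2}\le\epsilon$.

In the second range in the definition of $m_\epsilon$, this follows from $\psi_i\le\rho^i\psi_0$. In the first range, either $K\ge3$ or $\epsilon\ge\epsilon_0$. The second term of (5) is the geometric mean of the first term and $\epsilon_0$. So in either case $H(t)\le\epsilon\vee\rho t^2/\psi_0$ on $[0,\psi_0]$. As $H(\epsilon)\le\epsilon$, induction gives $\psi_i\le\epsilon\vee\psi_0\rho^{2^i-1}$. Thus $\psi_{m_\epsilon+1}\le\epsilon$ in both ranges, which settles (a).

For (b), one more step gives $\psi_{m_{\epsilon_{r2}}+2}\le H(\epsilon_{r2})\le\epsilon_*\vee\sqrt{\epsilon_*\epsilon_0}$.

In both cases $\epsilon_{jk}\vee\epsilon\le\psi_0<1/2$. Unit vectors with $\sin(u,v)\le1/2$ satisfy

$$
\min_\pm\|u\pm v\|^2=\frac{2\sin^2(u,v)}{1+|u^\top v|}\le\tfrac43\sin^2(u,v),
$$

which gives the Frobenius bound. The last assertion follows from Theorem 1, again because $\psi_0<1/2$. ∎

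### 6.2 Technical lemmas

Both lemmas assume (4) and use the notation from the start of the proof of Theorem 2.

**Lemma 1.** *For $0\le p\le p_0$ and $0\le t\le\psi_0$:*

*(i) $\gamma\sqrt L\,\beta\le1/2$;*

*(ii) $\beta\Gamma(p)\le p$, and in particular $\Gamma(\beta t)\le t$;*

*(iii) $\Gamma\big(\beta\Gamma(\sqrt\kappa\,t^{K-1})\big)\le H(t)$;*

*(iv) $\Gamma(p)\le\psi_0\vee n^{-1/2}$.*

*Proof.* By (7), $4\gamma^2L\beta^2\le\rho_1<1$, which is (i). Part (ii) follows from (i) and $\beta Lp_0\le\rho$. By (i), (ii) and (7),

$$
\Gamma(\beta\Gamma(p))\le Lp^2\vee\gamma^2Lp\le Lp^2\vee L\sqrt{r/n}\,p.
$$

Taking $p=\sqrt\kappa\,t^{K-1}$ gives (iii). For (iv), use $\Gamma(p)\le Lp^2\vee\gamma^2$, together with $Lp_0^2\le\psi_0$, (7) and $r/n\le\epsilon_0\le\psi_0$. ∎

**Lemma 2.** *The inequalities (8) hold simultaneously with probability at least $1-rKe^{-2\tau}$.*

*Proof.* We first bound the widths. Since $1-ab\le(1-a)+(1-b)$ for $a,b\in[-1,1]$, unit vectors satisfy

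$$
\|\otimes_\ell u_\ell-\otimes_\ell u'_\ell\|^2\le\sum_\ell\|u_\ell-u'_\ell\|^2.
$$

By the Sudakov–Fernique inequality, the width of each of our sets is at most the sum of the widths of the ranges of its $K$ factors. In mode $\ell$, with $\varphi=60\phi_0\wedge1$, that width is at most

- $\sqrt{d_\ell}$ for a free factor,
- $\varphi\sqrt{d_\ell}$ for a factor near $g_{j\ell}$,
- $\sqrt r+\varphi\sqrt{d_\ell}$ for a factor near $\operatorname{col}A_\ell$.

As $r,\tau\le d_1$, a set $\mathcal T$ of level $\eta$ satisfies $W(\mathcal T)+\sqrt r+\sqrt\tau\lesssim\sqrt n\,\eta$.

Now use (2) with $t=4\tau$. Applied to $F$ on the unit sphere, it gives the first inequality of (8), and so $\|F\|\lesssim\sqrt n$. Applied to $G$ on $\mathcal T$, it gives the third.

For the second, let $Q\in\mathbb R^{n\times r}$ be the Gram–Schmidt basis of $\operatorname{col}F$. Given $F$, the matrix $Q^\top G$ has $r$ rows and independent $N(0,1)$ entries. Applying (2) to it gives $\|F^\top Gv\|\le\|F\|\,\|Q^\top Gv\|\lesssim n\eta$ on $\mathcal T$.

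There are $2rK+1$ sets. The total failure probability is at most $(4rK+3)e^{-4\tau}\le rKe^{-2\tau}$, since $rK\ge2$ and $\tau\ge1$. ∎
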